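# Truthful Byzantine Multi-Agent Optimization: The Exact Distance from the Non-Faulty Hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Vaidya ask a group of $n$ agents, up to $f$ of them Byzantine, to output a minimizer of some convex combination of the non-faulty cost functions. Their algorithms trust the non-faulty agents to announce their true costs. We ask what it costs to make true announcements optimal for these agents, allowing both payments and randomization. For the costs $\frac12|x-a_i|^2$ on $\mathbb R^d$, the required output is a point of the convex hull of the non-faulty $a_i$. For $d=1$, suitable payments make the trimmed mean truthful.

We show that for $d\ge2$ every truthful mechanism must leave the hull, however large $n$ is. The optimal worst-case distance is exactly $1/(\pi\lceil (n-2f)/f\rceil)$ times the first intrinsic volume of the hull. Relative to the diameter of the hull, the same constant is optimal in the plane, and we find the optimum up to absolute constants in every dimension. The error can be zero along a set of directions only if any two of them are parallel or orthogonal. Finally, a truthful rule that commutes with similarities is determined by its restriction to a line. In particular, the trimmed mean has exactly one such extension to vectors.

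## 1 System Model and Problem Formulation

We use the synchronous, completely connected system of Su and Vaidya [1], with decisions in $\mathbb R^d$. The agents form the set $\mathcal V=\{1,\dots,n\}$. At most $f\ge1$ of them are Byzantine, and the rest form an unknown set $\mathcal N$ with $|\mathcal N|\ge n-f$. Byzantine broadcast gives all non-faulty agents the same list of reports. It needs $n>3f$ over point-to-point links. Since a broadcast channel removes that need, we assume only $n>2f$. Unless stated otherwise, $d\ge2$.

Agent $i$ has the cost $h_i(x)=\frac12|x-a_i|^2$, and announces it by reporting a point. For a profile $a=(a_1,\dots,a_n)$, put
$$K_{\mathcal N}(a)=\operatorname{conv}\{a_i:i\in\mathcal N\}.$$
Problem 2 of [1] asks for a minimizer $\tilde x$ of a convex combination of the $h_i$, $i\in\mathcal N$. For our costs this means $\tilde x\in K_{\mathcal N}(a)$.

**Truthfulness.** A *mechanism* assigns to each reported profile a random output $\tilde x$ with finite second moment, and payments $p_1,\dots,p_n$ with finite means. It is *truthful* if, for all fixed reports of the others, agent $i$ minimizes $\mathbb E[h_i(\tilde x)+p_i]$ by reporting $a_i$. We assume that the mean output $X(a)=\mathbb E\tilde x$ is a Borel function of $a$.

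The following standard lemma eliminates the payments. A map $T:\mathbb R^d\to\mathbb R^d$ is *cyclically monotone* if $\sum_{l<r}\langle T(b_l),b_{l+1}-b_l\rangle\le0$ for all $b_0,\dots,b_r=b_0$. Equivalently, $T$ is a selection of subgradients of a convex function [13, Theorem 24.8].

**Lemma 1** (Rochet [12]). *The mean output of a truthful mechanism is cyclically monotone in each $a_i$. Conversely, every map $X$ with this property is the output of a deterministic truthful mechanism.*

*Proof.* Fix the other reports. Reporting $b$ gives agent $i$ the expected cost $\frac12|a_i|^2-\langle a_i,X(b)\rangle+\rho(b)$, where $\rho=\mathbb E[\frac12|\tilde x|^2+p_i]$. Truthfulness says that $U(a_i)=\sup_b\{\langle a_i,X(b)\rangle-\rho(b)\}$ is attained at $b=a_i$. Then $U$ is convex and $X(a_i)\in\partial U(a_i)$.

Conversely, if $X(b)\in\partial U(b)$ for all $b$, take $\rho(b)=\langle b,X(b)\rangle-U(b)$. With $U(0)=0$, the payment is
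$$p_i(a)=\langle a_i,X(a)\rangle-\tfrac12|X(a)|^2-\int_0^1\langle a_i,X(ta_i,a_{-i})\rangle\,dt. \tag{1}$$
∎

A *truthful rule* is a locally bounded Borel map $X:(\mathbb R^d)^n\to\mathbb R^d$ that is cyclically monotone in each argument.

**Weakening Problem 2.** We consider two relaxations. Both must hold for all $a$ and all $\mathcal N$ with $|\mathcal N|\ge n-f$.

First, $X$ is *valid along* a unit vector $u$ if
$$\min_{i\in\mathcal N}\langle a_i,u\rangle\le\langle X(a),u\rangle\le\max_{i\in\mathcal N}\langle a_i,u\rangle .$$
Problem 2 is validity along every $u$.

Second, $X$ has *$\sigma$-error at most $c$* if
$$\operatorname{dist}\big(X(a),K_{\mathcal N}(a)\big)\le c\,\sigma\big(K_{\mathcal N}(a)\big).$$
Here the size $\sigma$ is either the diameter or the first intrinsic volume
$$V_1(K)=\sqrt{2\pi}\;\mathbb E\max_{y\in K}\langle g,y\rangle ,$$
where $g$ is a standard Gaussian vector. For a segment $V_1$ is the length, and for a planar convex set it is half the perimeter.

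By Jensen's inequality, a guarantee on the expected distance of a random output implies the same guarantee for its mean. Our lower bounds for rules therefore hold for randomized mechanisms. They also hold for any class of costs that contains our quadratics.

**Results.** Put
$$k=\Big\lceil\frac{n-2f}{f}\Big\rceil,\qquad \Lambda=\min\Big\{d,\ \ln\frac{4n}{n-2f}\Big\},$$
and note that $n-2f\le kf\le n-f-1$.

- (Theorem 1) A truthful rule can be valid along a set of directions if and only if any two of them are parallel or orthogonal.
- (Theorems 2 and 3) The least $V_1$-error of a truthful rule is exactly $1/(\pi k)$. For $d=2$ this is also the least diameter-error.
- (Theorems 2 and 4) The least diameter-error lies between $\frac15\cdot\frac fn\sqrt\Lambda$ and $5\cdot\frac fn\sqrt\Lambda$.
- (Theorem 5) Every truthful rule that commutes with similarities is an average, over all directions, of one scalar rule.

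Section 2 reviews earlier work, and Section 3 states the lower bounds. Section 4 gives the matching algorithm, and Section 5 proves the uniqueness theorem. Section 6 lists what remains open. The proofs of the lower bounds are in the appendices.

**Notation.** For $u\in\mathbb R^d$ and $s\in\mathbb R^n$, write $\langle u,a\rangle=(\langle u,a_i\rangle)_{i\in\mathcal V}$ and $su=(s_1u,\dots,s_nu)$. Matrices act on profiles entry by entry. The sorted entries of $s$ are $s_{(1)}\le\dots\le s_{(n)}$. The vector $\theta$ is uniform on the unit sphere.

## 2 Related Work

Without incentive constraints, agreement on a point of the non-faulty hull is possible in our model exactly when $n>\max\{3,d+1\}f$ [2]; see [3] for asynchronous systems. For all $n>2f$, minimum-diameter averaging has diameter-error $O(f/n)$. The corresponding bound for the coordinate-wise trimmed mean, which is a truthful rule, has an extra factor of order $\sqrt{\min\{d,n\}}$ [5]. Theorem 4 removes this factor, while keeping truthfulness, whenever $f/n$ is bounded away from $1/2$.

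Truthful location without payments goes back to Moulin [6] on the line and to [7, 8] in the plane. The closest result to Theorem 1 is due to Jia [9]. It concerns deterministic mechanisms without payments that are truthful, anonymous, unanimous and translation-equivariant, and have bounded individual influence. These are shown to be coordinate-wise order statistics in one orthonormal frame. Payments and randomization give a much larger class of rules, and Theorem 1 assumes no symmetry. Manipulation of the geometric median is studied in [10].

With payments, Roberts' theorem [14] and its extension by Carbajal, McLennan and Tourky [15] force affine maximizers on rich domains. They do not apply to our $d$-parameter family of costs, which has many nonlinear truthful rules. Studying truthfulness through integrability conditions follows Laffont and Maskin [16].

Our algorithm combines two known constructions. Averaging a scalar median over all directions gives the *projection median* of Durocher and Kirkpatrick [17], extended to $\mathbb R^d$ in [18]. This is also the mean output of the randomly rotated coordinate-wise median, studied for instance in [11]. Averaging every $f$-th order statistic is due to Dolev et al. [4]. The chain of profiles in our lower bounds is likewise familiar from approximate agreement.

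Lemma 2 below is a mean value identity in the spirit of those of Ásgeirsson and John for ultrahyperbolic equations [19, 20]. Theorem 5 resembles Schneider's characterization of the Steiner point [21], with truthfulness in place of Minkowski additivity. To our knowledge, the lower bounds, the optimality of the algorithm and the uniqueness theorem are new.

## 3 Impossibility Results

**Theorem 1.** *Let $\mathcal U$ be a set of unit vectors. There is a truthful rule valid along every $u\in\mathcal U$ if and only if any two vectors of $\mathcal U$ are parallel or orthogonal. In particular, no truthful mechanism solves Problem 2 when $d\ge2$.*

The proof is in Appendix B. The next theorem, proved in Appendix C, measures the failure.

**Theorem 2.** *Every truthful rule has*

*(a) $V_1$-error and diameter-error at least $\dfrac1{\pi k}$;*

*(b) diameter-error at least $\dfrac15\cdot\dfrac fn\sqrt\Lambda$.*

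The main tool reduces an arbitrary truthful rule to a scalar one. For a continuous $\psi:\mathbb R^n\to\mathbb R$, define its *projection average*
$$S\psi(a)=d\;\mathbb E\big[\theta\,\psi(\langle\theta,a\rangle)\big].$$
For a truthful rule $X$ of at most linear growth and $\varepsilon>0$, define
$$X_\varepsilon(a)=\mathbb E\,X(a+\varepsilon Z),\qquad \psi_\varepsilon(s)=\mathbb E\,\langle\theta,X_\varepsilon(s\theta)\rangle,$$
where $Z$ is standard Gaussian in $(\mathbb R^d)^n$. Let $Q$ be a uniformly random orthogonal matrix. Let $\tau$ be independent of $Q$ and distributed as one coordinate of $\theta$.

**Lemma 2.** *The map $X_\varepsilon$ is smooth, and its Jacobian in each $a_i$ is symmetric and positive semidefinite. The function $\psi_\varepsilon$ is nondecreasing in each argument, and for every $a$,*
$$S\psi_\varepsilon(a)=\mathbb E\big[\,d\tau^2\cdot(\tau Q)^{-1}X_\varepsilon(\tau Qa)\big]. \tag{2}$$

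Appendix A contains the proof. Since $\mathbb E[d\tau^2]=1$, the right side of (2) is a convex combination of rotated and rescaled copies of $X_\varepsilon$. It therefore inherits the error guarantees of $X$, up to $O(\varepsilon)$.

## 4 Proposed Algorithm

A *rank rule* is a function
$$\psi(s)=\sum_{j=f+1}^{n-f}\lambda_js_{(j)},\qquad \lambda_j\ge0,\quad\sum_j\lambda_j=1.$$
Equal weights give the trimmed mean, which is the output of Algorithm 2 of [1] on scalar costs of our form.

---

**Algorithm P** with rank rule $\psi$, for agent $j$:

**Step 1.** Send $a_j$ to all agents by Byzantine broadcast. Replace each missing or malformed report by $0$, and call the resulting profile $a$.

**Step 2.** Output $\tilde x=S\psi(a)$.

**Step 3.** Compute the payments from (1) with $X=S\psi$.

---

All non-faulty agents obtain the same output and the same payments. For fixed $\theta$, the map $a_i\mapsto\theta\,\psi(\langle\theta,a\rangle)$ is the gradient of a convex function, because $\psi$ is continuous and nondecreasing. Averaging preserves cyclic monotonicity, so Algorithm P is truthful by Lemma 1.

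In the error bounds we may assume $|\mathcal N|=n-f$, since passing to a subset of $\mathcal N$ shrinks both the hull and its size. For $t\in\mathbb R^{\mathcal N}$, put
$$\psi^+(t)=\sum_j\lambda_jt_{(j)},\qquad \psi^-(t)=\sum_j\lambda_jt_{(j-f)} .$$
If $s\in\mathbb R^n$ extends $t$, then $t_{(j-f)}\le s_{(j)}\le t_{(j)}$. Hence $\psi^-(t)\le\psi(s)\le\psi^+(t)$.

**Lemma 3.** *Let $v$ be a unit vector, let $P$ be the orthogonal projection onto $v^\perp$, and let $t=(\langle g,Pa_i\rangle)_{i\in\mathcal N}$. Then*
$$\langle S\psi(a),v\rangle-\max_{i\in\mathcal N}\langle a_i,v\rangle\le\frac1{\sqrt{2\pi}}\,\mathbb E\big[\psi^+(t)-\psi^-(t)\big].$$

*Proof.* Since $\psi$ is positively homogeneous and $\mathbb E|g|^2=d$, we have $S\psi(a)=\mathbb E[g\,\psi(\langle g,a\rangle)]$. Let $\gamma=\langle g,v\rangle$, which is independent of $t$, and let $M=\max_{i\in\mathcal N}\langle a_i,v\rangle$.

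For $i\in\mathcal N$ we have $\langle g,a_i\rangle=\gamma\langle v,a_i\rangle+t_i$. So $\psi(\langle g,a\rangle)\le\gamma M+\psi^+(t)$ when $\gamma>0$, and $\psi(\langle g,a\rangle)\ge\gamma M+\psi^-(t)$ when $\gamma<0$. In both cases,
$$\gamma\,\psi(\langle g,a\rangle)\le\gamma^2M+\gamma_+\psi^+(t)-\gamma_-\psi^-(t),$$
where $\gamma_\pm=\max\{\pm\gamma,0\}$. Take expectations, using $\mathbb E\gamma^2=1$ and $\mathbb E\gamma_\pm=1/\sqrt{2\pi}$. ∎

If $S\psi(a)\notin K_{\mathcal N}(a)$, its distance from the hull is the maximum over $v$ of the left side in Lemma 3. It therefore suffices to bound the right side.

**Theorem 3.** *With $\psi(s)=\frac1k\sum_{j=1}^ks_{(jf+1)}$, Algorithm P has $V_1$-error $1/(\pi k)$. For $d=2$ it also has diameter-error $1/(\pi k)$.*

*Proof.* This $\psi$ is a rank rule because $kf+1\le n-f$. The difference telescopes:
$$\psi^+(t)-\psi^-(t)=\frac{t_{(kf+1)}-t_{(1)}}k\le\frac{\max t-\min t}{k}.$$
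With $K=K_{\mathcal N}(a)$, we have $\mathbb E[\max t-\min t]=2V_1(PK)/\sqrt{2\pi}$. So the right side in Lemma 3 is at most $V_1(PK)/(\pi k)$.

Conditioning on $Pg$ and applying Jensen's inequality gives $V_1(PK)\le V_1(K)$. For $d=2$, the set $PK$ is a segment of length at most $\operatorname{diam}K$. Theorem 2(a) shows that neither bound can be improved. ∎

*Remark.* For the trimmed mean, each gap between consecutive sorted entries of $t$ is counted at most $f$ times in $\sum_j(t_{(j)}-t_{(j-f)})$. The same proof then gives $V_1$-error at most $\frac{f}{\pi(n-2f)}$. The projection average of the scalar rule of [1] is thus exactly optimal whenever $f$ divides $n$.

In high dimension, $V_1$ can be much larger than the diameter. Trimming more heavily handles this case.

**Theorem 4.** *Let $m=n-2f$, $r=\lceil m/4\rceil$ and $\ell=\lceil m/(2f)\rceil$. With $\psi(s)=\frac1\ell\sum_{j=1}^{\ell}s_{(r+jf)}$, Algorithm P has diameter-error at most $5\cdot\frac fn\sqrt\Lambda$.*

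*Proof.* From $r\le(m+3)/4$ and $\ell f\le(m+2f-1)/2$ we get
$$(n-f)-(r+\ell f)+1\ge(m+3)/4\ge1 .$$
So $\psi$ is a rank rule, and $\psi^+(t)-\psi^-(t)=(t_{(r+\ell f)}-t_{(r)})/\ell$. At least $m/4$ entries of $t$ are at least $T:=t_{(r+\ell f)}$, and at least $m/4$ entries are at most $t_{(r)}$.

Let $D=\operatorname{diam}K_{\mathcal N}(a)$. Subtracting the entry of one fixed agent from all entries of $t$ leaves $\psi^+-\psi^-$ unchanged. After this, each $t_i$ is a centered Gaussian of variance at most $D^2$, and $|t_i|\le D|g|$.

The last inequality gives $\mathbb ET\le D\sqrt d$. For $\mu>0$ we also have $\frac m4e^{\mu T}\le\sum_ie^{\mu t_i}$, so Jensen's inequality gives
$$\mu\,\mathbb ET\le\ln(4n/m)+\mu^2D^2/2 .$$
Optimizing over $\mu$ and combining the two bounds, we obtain $\mathbb ET\le D\sqrt{2\Lambda}$. The same bound holds for $-\mathbb Et_{(r)}$.

Finally, $\ell\ge\max\{1,m/(2f)\}\ge n/(4f)$. Lemma 3 bounds the distance by
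$$\frac{2D\sqrt{2\Lambda}}{\ell\sqrt{2\pi}}\le\frac8{\sqrt\pi}\cdot\frac fn\sqrt\Lambda\,D\le5\cdot\frac fn\sqrt\Lambda\,D .$$
∎

## 5 Uniqueness of the Vector Extension

Call a rule *coordinate-free* if
$$X(\lambda Qa_1+b,\dots,\lambda Qa_n+b)=\lambda QX(a)+b$$
for all $\lambda>0$, all orthogonal $Q$ and all $b$. For a scalar rule this says that $\psi(\lambda s+b\mathbf 1)=\lambda\psi(s)+b$ for all real $\lambda\ne0$ and $b$.

**Theorem 5.** *The map $\psi\mapsto S\psi$ is a bijection from the nondecreasing coordinate-free scalar rules onto the truthful coordinate-free rules on $\mathbb R^d$. Its inverse is restriction to a line.*

*Proof.* A nondecreasing scalar rule that commutes with translations is 1-Lipschitz in the maximum norm. If $\psi$ is nondecreasing and coordinate-free, then $S\psi$ is truthful as in Section 4. From $d\,\mathbb E[\theta\theta^{\mathsf T}]=I$ it follows that $S\psi$ is coordinate-free, and that $S\psi(se)=\psi(s)e$ for every unit vector $e$. It remains to prove surjectivity.

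Let $X$ be truthful and coordinate-free. It is homogeneous and locally bounded, so it has linear growth and Lemma 2 applies. Each $\psi_\varepsilon$ is nondecreasing, commutes with translations and vanishes at $0$. By the Arzelà–Ascoli theorem, $\psi_\varepsilon$ converges locally uniformly to a continuous $\psi_0$ along some sequence $\varepsilon\to0$.

Since $X$ is coordinate-free, $(\tau Q)^{-1}X_\varepsilon(\tau Qa)=X_{\varepsilon/|\tau|}(a)$. Thus (2) reads
$$S\psi_\varepsilon(a)=\mathbb E\big[d\tau^2X_{\varepsilon/|\tau|}(a)\big].$$
For fixed $a$, linear growth bounds the integrand uniformly in $\tau$ and $\varepsilon\le1$. At each Lebesgue point $a$ of $X$, the right side therefore tends to $X(a)$. Hence $X=S\psi_0$ almost everywhere.

To remove the exceptional set, suppose that a cyclically monotone map $T$ agrees with a continuous map $T_0$ on a dense subset of $\mathbb R^d$. Then $\langle T(b)-T_0(b'),b-b'\rangle\ge0$ for all $b,b'$. Taking $b'=b-\delta v$ with $\delta\downarrow0$ and $v$ arbitrary gives $T=T_0$. This observation and Fubini's theorem prove the following by induction on $j$: for almost every $(a_{j+1},\dots,a_n)$, the equality $X=S\psi_0$ holds for all $(a_1,\dots,a_j)$. At $j=n$ it holds everywhere.

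In particular $X$ is continuous, so $X_\varepsilon\to X$ locally uniformly. Consequently $\psi_0(s)=\mathbb E\langle\theta,X(s\theta)\rangle=\langle e,X(se)\rangle$, which is nondecreasing and coordinate-free. ∎

**Corollary 1.** *For odd $n\geq 3$, the projection median is the only truthful coordinate-free rule that returns $y$ whenever a majority reports $y$. No payments make the geometric median truthful.*

*Proof.* Write $n=2q+1$, and let $\psi$ be the scalar restriction of such a rule. Lowering the top $q+1$ entries of $s$ to the median shows $\psi(s)\ge\operatorname{med}(s)$. The reverse inequality is symmetric, so Theorem 5 gives the first claim.

The geometric median is coordinate-free and follows a majority, so it suffices to show that the two medians differ. Put $q$ agents at each of $(\pm1,\delta)$ and one at the origin. For small $\delta>0$ the geometric median is the origin. The second coordinate of the projection median is $\mathbb E[g_2\operatorname{med}(\delta g_2+g_1,\ \delta g_2-g_1,\ 0)]$. This is positive, because the median has the sign of $g_2$ when $|g_1|<\delta|g_2|$ and is zero otherwise. ∎

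## 6 Extensions

The lower bounds apply to general convex costs, but our matching algorithm is only for the costs $\frac12|x-a_i|^2$. For $d\ge3$, the least diameter-error is determined only up to a constant factor. We have not addressed budget balance, incentives inside the broadcast protocol, or the cost of evaluating the spherical integral. It would also be interesting to insist on solving Problem 2 exactly and to find the smallest possible gain from lying.

## 7 Summary

In two or more dimensions, truthful reporting is incompatible with staying in the non-faulty hull, even with payments and randomization. Validity along the axes of one orthonormal frame can be kept, but no further direction can be added. The least distance from the hull is $1/(\pi k)$ times its first intrinsic volume. It is attained by averaging a scalar rank rule over all directions, and every truthful coordinate-free rule is such an average of some scalar rule.

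## References

1. L. Su and N. Vaidya. Byzantine multi-agent optimization: Part I. arXiv:1506.04681, 2015.
2. N. Vaidya and V. Garg. Byzantine vector consensus in complete graphs. PODC, 2013.
3. H. Mendes and M. Herlihy. Multidimensional approximate agreement in Byzantine asynchronous systems. STOC, 2013.
4. D. Dolev, N. Lynch, S. Pinter, E. Stark and W. Weihl. Reaching approximate agreement in the presence of faults. *J. ACM* 33, 1986.
5. S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot and J. Stephan. Byzantine machine learning made easy by resilient averaging of momentums. ICML, 2022.
6. H. Moulin. On strategy-proofness and single peakedness. *Public Choice* 35, 1980.
7. K. H. Kim and F. W. Roush. Nonmanipulability in two dimensions. *Math. Social Sci.* 8, 1984.
8. H. Peters, H. van der Stel and T. Storcken. Pareto optimality, anonymity, and strategy-proofness in location problems. *Int. J. Game Theory* 21, 1992.
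9. J. Jia. Strategyproof aggregation in Euclidean spaces: Rigidity and median optimality. arXiv:2609.19394, 2026.
10. E.-M. El-Mhamdi, S. Farhadkhani, R. Guerraoui and L.-N. Hoang. On the strategyproofness of the geometric median. arXiv:2106.02394, 2021.
11. H. Chan, J. Lin and C. Wang. Strategyproof mechanisms for Euclidean facility location problems under $L_p$-norm social cost. arXiv:2606.08621, 2026.
12. J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Math. Econ.* 16, 1987.
13. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
14. K. Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*, North-Holland, 1979.
15. J. C. Carbajal, A. McLennan and R. Tourky. Truthful implementation and preference aggregation in restricted domains. *J. Econ. Theory* 148, 2013.
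16. J.-J. Laffont and E. Maskin. A differential approach to dominant strategy mechanisms. *Econometrica* 48, 1980.
17. S. Durocher and D. Kirkpatrick. The projection median of a set of points. *Comput. Geom.* 42, 2009.
18. R. Basu, B. Bhattacharya and T. Talukdar. The projection median of a set of points in $\mathbb R^d$. *Discrete Comput. Geom.* 47, 2012.
19. L. Ásgeirsson. Über eine Mittelwertseigenschaft von Lösungen homogener linearer partieller Differentialgleichungen 2. Ordnung mit konstanten Koeffizienten. *Math. Ann.* 113, 1937.
20. F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.* 4, 1938.
21. R. Schneider. On Steiner points of convex bodies. *Israel J. Math.* 9, 1971.

# Appendices

## A Proof of Lemma 2

The map $X_\varepsilon$ is the convolution of a Gaussian with a function of at most linear growth. It therefore extends to an entire function, and its Taylor series at $0$ converges uniformly on bounded sets.

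As an average of translates of $X$, it is cyclically monotone in each $a_i$. So in each $a_i$ it is the gradient of a smooth convex function, and its Jacobian $D_iX_\varepsilon$ is symmetric and positive semidefinite. It follows that
$$\frac{\partial\psi_\varepsilon}{\partial s_i}(s)=\mathbb E\langle\theta,D_iX_\varepsilon(s\theta)\,\theta\rangle\ge0.$$

For a continuous $F:(\mathbb R^d)^n\to\mathbb R^d$, put $\psi_F(s)=\mathbb E\langle\theta,F(s\theta)\rangle$. After division by $d$, equation (2) is the case $F=X_\varepsilon$ of
$$\mathbb E\big[\theta\,\psi_F(\langle\theta,a\rangle)\big]=\mathbb E\big[\tau Q^{\mathsf T}F(\tau Qa)\big]. \tag{3}$$
Both sides are linear in $F$ and continuous under locally uniform convergence. It is enough to prove (3) for each homogeneous Taylor term of $X_\varepsilon$.

**Ridge maps.** First let $F(a)=u\,\varphi(\langle u,a\rangle)$, with $|u|=1$ and $\varphi$ continuous. Since $\langle\theta,u\rangle$ has the law of $\tau$, we have $\psi_F(s)=\mathbb E[\tau\varphi(\tau s)]$. Also, $Q^{\mathsf T}u$ has the law of $\theta$. Both sides of (3) therefore equal
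$$\mathbb E\big[\tau\theta\,\varphi(\tau\langle\theta,a\rangle)\big],$$
with $\tau$ and $\theta$ independent.

**Taylor terms.** Let $\partial_{i,v}$ denote differentiation in $a_i$ along $v$. For agents $i_1,\dots,i_r$, not necessarily distinct, define the multilinear form
$$T_{i_1\dots i_r}(v_0,v_1,\dots,v_r)=\partial_{i_1,v_1}\cdots\partial_{i_r,v_r}\langle X_\varepsilon,v_0\rangle(0).$$
Symmetry of the Jacobians says that $\partial_{i,v}\langle X_\varepsilon,w\rangle=\partial_{i,w}\langle X_\varepsilon,v\rangle$. Since derivatives commute, the form is unchanged when $v_0$ is exchanged with any $v_l$. These transpositions generate the symmetric group, so the form is fully symmetric. By polarization, it is a finite linear combination of forms $\prod_{l=0}^r\langle u,v_l\rangle$ with $|u|=1$.

The degree-$r$ Taylor term of $\langle X_\varepsilon(a),v_0\rangle$ is
$$\frac1{r!}\sum_{i_1,\dots,i_r}T_{i_1\dots i_r}(v_0,a_{i_1},\dots,a_{i_r}).$$
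Thus the degree-$r$ term of $X_\varepsilon$ is a linear combination of the ridge maps $u\prod_{l=1}^r\langle u,a_{i_l}\rangle$, and it satisfies (3). ∎

## B Proof of Theorem 1

Suppose that any two vectors of $\mathcal U$ are parallel or orthogonal. Choose an orthonormal basis containing them up to sign, and take the trimmed mean in each coordinate. This rule is truthful and valid along $\mathcal U$.

For the converse, suppose that $X$ is truthful and valid along $u$ and $u'$, which are neither parallel nor orthogonal. Restrict the reports to the plane they span, and project the output onto it. This preserves both properties, so we may take $d=2$.

Validity along two independent directions gives $|X(a)|\le C\max_{i\in\mathcal N}|a_i|$ for every admissible $\mathcal N$. Hence $X_\varepsilon$ is defined, and it is valid along $u$ and $u'$ up to an additive $O(\varepsilon)$, uniformly in $a$.

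Here and in Appendix C we use the sets
$$A_j=\{1,\dots,\min\{(j+1)f,\ n-f\}\}\quad(0\le j\le k),\qquad J_j=A_j\setminus A_{j-1}\quad(1\le j\le k). \tag{4}$$
They satisfy $|A_0|=f$, $|A_k|=n-f$ and $|J_j|\le f$.

Fix $j\ge1$. Let $Y(p,q)$ be the value of $X_\varepsilon$ when $A_{j-1}$ reports $p$, $J_j$ reports $q$, and all others report $0$. By Lemma 2, the Jacobians of $Y$ in $p$ and in $q$ are symmetric and positive semidefinite. Regarding $J_j$ as the faulty set gives two more facts:

- $Y(p,q)$ is bounded uniformly in $q$ when $p$ is bounded.
- $\langle Y(p,q),u\rangle=O(\varepsilon)$ whenever $p\perp u$, and likewise for $u'$.

The first fact justifies all the limits under integrals below, by Fatou's lemma and dominated convergence.

Let $H(p,v)=\sup_q\langle Y(p,q),v\rangle$. Monotonicity in $q$ gives $\langle Y(p,Rv)-Y(p,q),\,v-q/R\rangle\ge0$ for $R>0$. Hence
$$\lim_{R\to\infty}\langle Y(p,Rv),v\rangle=H(p,v). \tag{5}$$
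By symmetry of the Jacobian in $p$, there is a function $W_v^R$ with $\nabla W_v^R=Y(\cdot,Rv)$ and $W_v^R(0)=0$.

**Claim.** *Let $v,w$ lie in the same open quadrant of the frame $(u,u^\perp)$, or of the frame $(u',u'^\perp)$. For each fixed $p$,*
$$\limsup_{R\to\infty}|W_v^R(p)-W_w^R(p)|=O(\varepsilon).$$

By symmetry we treat the first frame. Choose coordinates with $e_1=\pm u$ in which $v$ and $w$ have positive entries. Let $L$ be the $e_2$-axis, and let $G^R=W_v^R-W_w^R$.

For $z\in L$ we have $Y_1(z,q)=O(\varepsilon)$, so $\langle Y(z,q),v\rangle/v_2=Y_2(z,q)+O(\varepsilon)$ uniformly in $q$. By (5),
$$\limsup_{R\to\infty}|Y_2(z,Rv)-H(z,e_2)|=O(\varepsilon),$$
and the same holds for $w$. Integrating along $L$ gives $\limsup_R|G^R(z)|=O(\varepsilon|z|)$ for $z\in L$.

At every point of the plane, (5) and the definition of $H$ give
$$\liminf_{R\to\infty}\partial_vG^R\ge0,\qquad\limsup_{R\to\infty}\partial_wG^R\le0 .$$
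Write $p=z+sv=z'+s'w$ with $z,z'\in L$. Both $s$ and $s'$ have the sign of $p_1$. If $p_1\ge0$, integration along the two segments gives
$$G^R(z)-o(1)\le G^R(p)\le G^R(z')+o(1)\qquad(R\to\infty).$$
If $p_1<0$, the same holds with $z$ and $z'$ exchanged. This proves the claim.

The two frames have no common axis, so their eight open quadrants cover the unit circle. Hence there is a finite sequence of unit vectors from $u$ to $-u$, depending only on $u$ and $u'$, in which consecutive vectors share a quadrant. Apply the claim along this sequence with $p=u$. By (5),
$$\int_0^1\big[H(tu,u)+H(tu,-u)\big]dt=\lim_{R\to\infty}\big[W_u^R(u)-W_{-u}^R(u)\big]=O(\varepsilon).$$
The integrand is at least
$$\langle Y(tu,tu)-Y(tu,0),u\rangle=\langle X_\varepsilon(t\mathbf 1_{A_j}u)-X_\varepsilon(t\mathbf 1_{A_{j-1}}u),u\rangle .$$
Summing over $j$ gives
$$\int_0^1\langle X_\varepsilon(t\mathbf 1_{A_k}u)-X_\varepsilon(t\mathbf 1_{A_0}u),u\rangle\,dt\le O(\varepsilon).$$
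In the first profile $n-f$ agents report $tu$, and in the second $n-f$ agents report $0$. Validity along $u$ makes the left side $\frac12+O(\varepsilon)$. This is a contradiction for small $\varepsilon$. ∎

## C Proof of Theorem 2

Let $X$ be truthful with $\sigma$-error at most $c<\infty$, where $\sigma$ is $V_1$ or the diameter. Then $X$ has linear growth. The constants in $O(\varepsilon)$ below depend only on $n$, $d$ and $c$.

Both sizes are Lipschitz in the Hausdorff metric, and the distance to a convex set is a convex function. Hence, for all $a$ and $\mathcal N$,
$$\operatorname{dist}(X_\varepsilon(a),K_{\mathcal N}(a))\le c\,\sigma(K_{\mathcal N}(a))+O(\varepsilon).$$
Applying this to the profiles $s\theta$ shows that
$$\psi_\varepsilon(s)=y+O(\varepsilon)\quad\text{whenever at least $n-f$ entries of $s$ equal $y$.} \tag{6}$$
The rule $(\tau Q)^{-1}X_\varepsilon(\tau Q\,\cdot)$ obeys the same distance bound with $O(\varepsilon/|\tau|)$ in place of $O(\varepsilon)$. By (2) and convexity,
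$$\operatorname{dist}(S\psi_\varepsilon(a),K_{\mathcal N}(a))\le c\,\sigma(K_{\mathcal N}(a))+O(\varepsilon). \tag{7}$$

**The attack.** Fix a unit vector $v$. Let the non-faulty reports $a_{\mathcal N}$ lie in $v^\perp$, and let every faulty agent report $Rv$. Write $\psi_\varepsilon(t;y)$ for the value of $\psi_\varepsilon$ with entries $t$ on $\mathcal N$ and $y$ elsewhere. Put
$$\Delta_{\mathcal N}(t)=\sup_y\psi_\varepsilon(t;y)-\inf_y\psi_\varepsilon(t;y).$$
Let $t=\langle\theta,a_{\mathcal N}\rangle$ and $\theta_v=\langle\theta,v\rangle$. Reflecting $\theta$ in $v^\perp$ preserves $t$ and changes the sign of $\theta_v$. Therefore
$$\langle S\psi_\varepsilon(a),v\rangle=\frac d2\,\mathbb E\Big[|\theta_v|\big(\psi_\varepsilon(t;R|\theta_v|)-\psi_\varepsilon(t;-R|\theta_v|)\big)\Big].$$
The left side is at most the distance in (7). Since $\psi_\varepsilon$ is nondecreasing, monotone convergence as $R\to\infty$ gives
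$$\frac d2\,\mathbb E\big[|\theta_v|\,\Delta_{\mathcal N}(\langle\theta,a_{\mathcal N}\rangle)\big]\le c\,\sigma(K_{\mathcal N}(a))+O(\varepsilon). \tag{8}$$

We also need one integral. For a compact convex $K\subset v^\perp$, let $w_K(z)=\max_{y\in K}\langle z,y\rangle-\min_{y\in K}\langle z,y\rangle$. By homogeneity and the independence of $\langle g,v\rangle$ and $w_K(g)$,
$$\frac d2\,\mathbb E\big[|\theta_v|\,w_K(\theta)\big]=\frac12\,\mathbb E|\langle g,v\rangle|\;\mathbb Ew_K(g)=\frac12\sqrt{\frac2\pi}\cdot\frac{2V_1(K)}{\sqrt{2\pi}}=\frac{V_1(K)}\pi. \tag{9}$$

**Part (a).** Choose a unit vector $e\perp v$ and use the sets (4). For each $j=1,\dots,k$, take $\mathcal N_j=\mathcal V\setminus J_j$. Place $A_{j-1}$ at $e$ and $\mathcal V\setminus A_j$ at $0$. The non-faulty hull is the segment $[0,e]$, whose size is $1$ in both senses.

With $y=\langle\theta,e\rangle$, the faulty values $y$ and $0$ show that
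$$\Delta_{\mathcal N_j}\ge\big|\psi_\varepsilon(y\mathbf 1_{A_j})-\psi_\varepsilon(y\mathbf 1_{A_{j-1}})\big|.$$
By the triangle inequality and (6), the sum over $j$ is at least $|y|-O(\varepsilon)=w_{[0,e]}(\theta)-O(\varepsilon)$. Summing (8) over $j$ and using (9) gives $1/\pi\le kc+O(\varepsilon)$. Letting $\varepsilon\to0$ proves (a).

**Part (b).** Now $\sigma$ is the diameter. Put $m=n-2f$.

*Case (i): $n\ge3f$.* Here $\Lambda\le\ln12<2.5$ and $k\le n/f$. Part (a) gives
$$c\ge\frac f{\pi n}\ge\frac15\cdot\frac fn\sqrt\Lambda.$$

*Case (ii): $n<3f$.* Then $b=\lfloor\log_2((n-f)/m)\rfloor\ge1$. Let $j=\min\{d-1,b\}$, and let $K\subset v^\perp$ be a $j$-dimensional unit cube. It has $V_1(K)=j$ and diameter $\sqrt j$. Since $2^jm\le n-f$, we can place $n-f$ non-faulty agents on its vertices with at least $m$ at each vertex.

If the $f$ faulty scalar values equal the largest non-faulty value, then at least $f+m=n-f$ entries coincide. The same is true for the smallest value. So (6) gives
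$$\Delta_{\mathcal N}(\langle\theta,a_{\mathcal N}\rangle)\ge w_K(\theta)-O(\varepsilon).$$
By (8) and (9), letting $\varepsilon\to0$, we get $j/\pi\le c\sqrt j$.

Finally, $d\le2(d-1)$. Also $4n/m\le8(n-f)/m<2^{b+4}$, so $\ln(4n/m)\le4b$. Thus $\Lambda\le4j$. Since $f/n<1/2$,
$$c\ge\frac{\sqrt j}\pi\ge\frac{\sqrt\Lambda}{2\pi}\ge\frac15\cdot\frac fn\sqrt\Lambda .$$
∎
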